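\documentclass[11pt]{article}
\usepackage{fullpage,framed,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbf E}
\newcommand{\SC}{\mathsf S}
\newcommand{\Far}{\mathrm{Far}}
\newcommand{\dtv}{\mathrm d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ham}{\mathrm{Ham}}
\newcommand{\accept}{\mathsf{accept}}
\newcommand{\reject}{\mathsf{reject}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Much Can Unverified Auxiliary Data Help\\ Private Distribution Testing?}
\author{Claude}
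\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An augmented tester receives an untrusted prediction of the data distribution, and may abort only if the prediction is off by more than $\alpha$. We determine how much such advice can help a differentially private tester of an \emph{arbitrary} property over $[n]$.

If $s$ samples suffice for $\xi$-private testing with exact advice, then $\tilde O(s+\min\{s^2,\xi^2s^3\})$ suffice with no advice, at the same privacy and distance parameters. With $\alpha$-accurate advice, $\tilde O(s+\min\{\alpha s^2,\alpha^2\xi^2s^3\})$ samples suffice for all $\alpha$ outside an explicit window that starts at $\alpha\approx 1/(\xi s)$. These bounds are optimal up to one logarithmic factor. Inside the window the formula can fail: we give a property whose private sample complexity grows by a polynomial factor when the error of the advice grows by a constant factor. Under local privacy, $O(s+\alpha^2\xi^2s^2\log n)$ users suffice for every $\alpha$.
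\end{abstract}

\section{Introduction}

An analyst who holds a small sensitive dataset often also has a public model of the population, built from older records or from a related group. The model may be excellent or badly wrong. Aliakbarpour, Burudgunte, Canonne, and Rubinfeld~\cite{ABCR25} formalized this situation as \emph{private augmented testing}, building on the non-private framework of~\cite{AIRS24}. The tester gets samples from an unknown $p$, an advice distribution $\hat p$, and a claimed accuracy $\alpha$. It must be differentially private in the samples. It may not answer incorrectly, whatever the advice is, but it may abort if $\hat p$ is more than $\alpha$ away from $p$.

For uniformity, identity, and closeness, \cite{ABCR25} gave near-optimal testers, each designed for its own problem. This leaves open what the model offers in general. It is conceivable that, for some property, advice turns an exponential private sample complexity into a polynomial one, or that such a gain vanishes once the advice is slightly wrong. We study the following question.

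\begin{framed}\itshape\centering\noindent
Over all testing problems, how many private samples can unverified advice save, and how quickly can the savings disappear as the advice gets worse?
\end{framed}

\subsection{Related work}

Augmented testers are known for identity and closeness~\cite{AIRS24,ABCR25} and, without privacy, for independence~\cite{AAS26}. Untrusted help is also the subject of proof systems for distributions~\cite{CG18}, which have recently been studied under privacy~\cite{DDTZ26}. Chiesa and Gur~\cite{CG18} show that non-interactive proofs give at most quadratic savings when the length of the proof is counted. That bound does not apply here, since the advice is an entire distribution and is free.

Without privacy, quadratic relations between testing and estimation have been found in several models~\cite{GP24,JP25,BDF26}. The $s^2$ branch of our bound is in the same spirit. Our focus is on what privacy changes: it creates a second, cubic branch, and it has to be preserved when the advice is removed. The cubic exponent appears in Narayanan's bound of $\tilde\Theta(\sqrt d+d^{1/3}\xi^{-2/3}+1/\xi)$ for private Gaussian mean testing at constant distance~\cite{Nar22}, which inspired our main lower bound.

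Our algorithms use two known ideas. The first is to improve a forecast by following the test that refutes it, as in the manipulation of forecasting tests~\cite{San03,VTS05}, private multiplicative weights~\cite{HR10}, and outcome indistinguishability~\cite{DKRRY21}. The second is to derive privacy from robustness with the inverse sensitivity mechanism~\cite{MT07,AD20,HKMN23,AUZ23}. Our second lower bound uses the coupling method of~\cite{ASZ18}. Like the separation in~\cite{CHLLN23}, it exploits changes to the data that depend on the realized sample.

\subsection{Our results}

Fix a property $\cP$ over $[n]$ and a distance parameter $\eps$. Let $\SC_\xi(\alpha)$ be the sample complexity of $\xi$-private augmented testing with claimed accuracy $\alpha$, in the worst case over the advice. Thus $\SC_\xi(0)$ is the cost with exact advice and $\SC_\xi(1)$ is the cost with none. We write $\SC_\infty$ when privacy is not required.

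\begin{theorem}[Informal version of Theorem~\ref{thm:upper}]\label{inf:upper}
For every property, if $\SC_\xi(0)\le s$, then for every $\alpha$,
\begin{equation}\label{eq:main}
\SC_\xi(\alpha)=O\Big(s+\big(\min\{\alpha s^2,\ \alpha^2\xi^2s^3\}+\min\{s/\xi,\ \xi s^2\}\big)\log(ns)\Big).
\end{equation}
If $\alpha\le 1/(20\xi s)$, then $\SC_\xi(\alpha)=O(s)$.
\end{theorem}

So a private tester for exact advice yields one for every accuracy, with no loss in $\xi$ or $\eps$. The second minimum in~\eqref{eq:main} can be dropped once
\[
\alpha\ \ge\ \alpha^*:=\min\{\xi^{-3/2}s^{-1},\ (\xi s)^{-1/2}\}.
\]
Taking $\alpha=1$ shows that if private testing needs $T\ge1/\xi$ samples without advice, then even with exact advice it needs
\[
\tilde\Omega\big(\sqrt T+T^{1/3}\xi^{-2/3}\big)
\]
samples. Our next result shows that the first minimum in~\eqref{eq:main} has the right dependence on each of $s$, $\xi$, and $\alpha$.

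\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
Whenever $\alpha\xi s$ is at least a large constant and $n\ge\mathrm{poly}(\alpha s)$, some property has $\SC_\xi(0)\le s$ and
\[
\SC_\xi(\alpha)\ \ge\ \SC_\infty(\alpha)=\Omega\big(\min\{\alpha s^2\log n,\ \alpha^2\xi^2s^3\}\big).
\]
\end{theorem}

One might hope that the second minimum in~\eqref{eq:main} is an artifact. If it were, a constant-factor increase of $\alpha$ past $1/(20\xi s)$ would cost only a logarithmic factor. This is false.

\begin{theorem}[Informal version of Theorem~\ref{thm:cliff}]
For every large $d$ there is a property over $[4d+1]$ with the following behavior at $\xi=1/d$. Without privacy, its sample complexity is $\Theta(d^2)$ for every $\alpha$. With privacy, it is $\Theta(d^2)$ for $\alpha\le c/d$ and $\Omega(d^{7/3})$ for $\alpha\ge1/d$, where $c>0$ is a constant.
\end{theorem}

The smooth dependence on $\alpha$ that~\cite{ABCR25} obtained for closeness is therefore impossible for general properties. The example also shows a different use of advice. In the closeness bound of~\cite{ABCR25}, $\alpha$ appears only in a term that does not involve $\xi$. Here, advice is useless without privacy, and yet good advice removes the whole cost of privacy.

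Finally, we treat the local model, which~\cite{ABCR25} left open. No additive term is needed there.

\begin{theorem}[Informal version of Theorem~\ref{thm:local}]
If a task can be solved under $\xi$-local privacy by $s$ users with exact advice, then it can be solved by $O(s+\alpha^2\xi^2s^2\log n)$ users with $\alpha$-accurate advice.
\end{theorem}

All of our results concern sample complexity, and we make no claim about running time. We do not determine the exact worst case in the window $1/(20\xi s)<\alpha<\alpha^*$. In particular, the size of the largest possible jump at the left end of the window remains open.

\subsection{Overview of our technical contributions}

\paragraph{Upper bounds.}
We use the tester to repair its own advice. Suppose that with advice $w$ it aborts on samples from $p$. It would not abort on samples from $w$, so it distinguishes the two. Revealing the samples one at a time turns this into a vector that correlates with $p-w$. We pass the vector to an online learner, which proposes the next advice. Privacy makes the abort probability $\xi$-Lipschitz, so the entries of the vector are at most about $\xi s$ times the correlation. Hence $O((\alpha\xi s)^2\log n)$ rounds suffice. A multiplicative update gives the other bound, $O(\alpha s\log n)$ rounds. The advice need not get close to $p$. It only has to become good enough that the tester stops aborting.

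This procedure is not private, because one sample can change all later advice, and the tester may depend arbitrarily on its advice. Subsample-and-aggregate would cost a factor of $1/\xi$. Instead, we show that $K$ rounds fail with probability $\exp(-\Omega(K\max\{1,1/(\xi^2s)\}))$. This is small enough for a union bound over all ways of changing $O(1/\xi)$ samples. The final answer is therefore robust, and can be released privately.

\paragraph{Lower bounds.}
Counting collisions privately verifies a hidden set of size $k$ with about $\sqrt{k/\xi}$ samples. This only gives a gap between $s$ and $\xi s^2$. To reach $\xi^2s^3$ we need a statistic to which every pair of samples contributes. We hide a $k\times k$ submatrix with average entry about $k^{-1/2}$ inside a random sign matrix. Summing the entries over all pairs of samples gives a signal of $s^2/\sqrt k$, while one sample typically contributes only $\sqrt s$. So the signal survives $1/\xi$ changes as long as $k\lesssim\xi^2s^3$.

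For the jump, a few rare ``tags'' name a direction in which the rest of the distribution is slightly biased. Exact advice supplies this direction publicly. Once $\alpha$ reaches the total mass of the tags, the direction must be read from the private data. Changing a few tags then aligns them with the sampling noise, and this imitates a real bias.

\section{Preliminaries and Problem Setup}\label{sec:prelims}

Throughout, $n\ge3$ and $\xi\in(0,1]$, and we set
\[
L:=\lceil 12/\xi\rceil,\qquad\text{so that}\quad 12\le\xi L\le13 .
\]
We view distributions over $[n]$ as vectors and write $\ip pf=\sum_xp(x)f(x)$. We use $\dtv$, $\KL$, and $\Ham$ for total variation distance, Kullback--Leibler divergence, and Hamming distance. The uniform distribution on a set $S$ is $U_S$, and the point mass at $x$ is $\delta_x$. The notations $\tilde O$ and $\tilde\Omega$ hide logarithms of $n$ and of the sample size. A property $\cP$ is a set of distributions, and $\Far$ is the set of $p$ such that $\dtv(p,q)>\eps$ for all $q\in\cP$.

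\paragraph{Problem setup:}
We use the model of~\cite{AIRS24,ABCR25} with error probability $0.1$.

\begin{definition}[Augmented tester]
Given $p$, advice $\hat p$, and $\alpha\in[0,1]$, the output $\reject$ is \emph{forbidden} if $p\in\cP$, the output $\accept$ is forbidden if $p\in\Far$, and the output $\bot$ (abort) is forbidden if $\dtv(p,\hat p)\le\alpha$. An \emph{$\alpha$-augmented tester} receives $\hat p$ and a fixed number of i.i.d.\ samples from $p$. For all $p$ and $\hat p$, it returns each forbidden output with probability at most $0.1$.
\end{definition}

\paragraph{Differential privacy:}
A tester $\cA$ is \emph{$\xi$-private}~\cite{DMNS06} if $\Pr[\cA(\hat p;X)=o]\le e^\xi\Pr[\cA(\hat p;X')=o]$ for every advice $\hat p$, every output $o$, and all datasets with $\Ham(X,X')=1$. Since $1-e^{-\xi}\le\xi$, this implies that for all $X$ and $X'$,
\begin{equation}\label{eq:lip}
\big|\Pr[\cA(\hat p;X)=o]-\Pr[\cA(\hat p;X')=o]\big|\le\xi\cdot\Ham(X,X').
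\end{equation}
Formally, $\SC_\xi(\alpha)$ is the least sample size of a $\xi$-private $\alpha$-augmented tester.

\begin{remark}\label{rem:amp}
It suffices to bound the probability of each forbidden output by $0.2$. Run such a tester on $O(1)$ disjoint datasets and return the most frequent output. This preserves privacy, and a forbidden output is unlikely to occur in a third of the runs.
\end{remark}

We use two standard tools.

\begin{lemma}[Inverse sensitivity mechanism~\cite{MT07,AD20}]\label{lem:ism}
For every $\phi\colon[n]^N\to\{\accept,\reject,\bot\}$ there is a $\xi$-private algorithm with the following guarantee. If $\phi(X')\ne o$ whenever $\Ham(X,X')\le L$, then on input $X$ it returns $o$ with probability at most $0.01$.
\end{lemma}
\begin{proof}
Return each $o$ in the range of $\phi$ with probability proportional to $\exp(-\frac\xi2\Ham(X,\phi^{-1}(o)))$. Changing one sample changes each weight by a factor of at most $e^{\xi/2}$, which gives privacy. The output $\phi(X)$ has weight $1$, and an output as in the statement has weight at most $e^{-6}$.
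\end{proof}

\begin{lemma}[Online linear optimization]\label{lem:olo}
For every distribution $\hat p$ and every $\eta>0$ there is a rule that chooses a distribution $w_t$ from $H_1,\dots,H_{t-1}\in\mathbb R^n$ such that, for every sequence $H_1,\dots,H_K$ and every distribution $p$,
\[
\sum_{t=1}^K\ip{p-w_t}{H_t}\le\frac{15\,\dtv(p,\hat p)^2\ln n}{\eta}+\eta\sum_{t=1}^K\|H_t\|_\infty^2 .
\]
\end{lemma}
\begin{proof}
Follow-the-regularized-leader with a $\kappa$-strongly convex regularizer $R\ge0$ has regret at most $R(p)+\kappa^{-1}\sum_t\|H_t\|_*^2$, where $\|\cdot\|_*$ is the dual norm~\cite[Theorem~2.11]{Sha12}. Let $r=1+1/\ln n$ and $R(w)=\frac{e^2\ln n}{2\eta}\|w-\hat p\|_r^2$. This is $(e^2/\eta)$-strongly convex with respect to $\ell_r$, and $\|H\|_*\le e\|H\|_\infty$. Finally, $\|p-\hat p\|_r\le2\dtv(p,\hat p)$.
\end{proof}

\paragraph{Organization of the paper:}
Section~\ref{sec:upper} proves the general upper bound, and Section~\ref{sec:lower} proves the matching lower bound. Section~\ref{sec:cliff} exhibits the jump. Section~\ref{sec:local} treats local privacy.

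\section{Upper Bound for Private Augmented Testing of Any Property}\label{sec:upper}

Let $\cA$ be a $\xi$-private $0$-augmented tester with $s$ samples. For advice $w$ and a block $x\in[n]^s$, let
\[
T_o(w,x):=\Pr[\cA(w;x)=o].
\]
By~\eqref{eq:lip}, each $T_o(w,\cdot)$ is $\xi$-Lipschitz in Hamming distance. Until the proof of Theorem~\ref{thm:upper} we assume $\alpha\xi s\ge1/20$, and we set
\[
\lambda:=\max\Big\{1,\frac1{20\xi^2s}\Big\},\qquad\Gamma:=\min\{\alpha s,(\alpha\xi s)^2\}.
\]
Note that $\lambda\xi\le1$.

\begin{lemma}\label{lem:mgf}
If $X\sim q^{\otimes s}$ and $\E\,T_o(w,X)\le0.1$, then $\ln\E\,e^{\lambda T_o(w,X)}\le0.2\lambda$.
\end{lemma}
\begin{proof}
If $\lambda=1$, convexity gives the bound $\ln(1+0.1(e-1))\le0.16$. Otherwise, the bounded differences inequality for moment generating functions gives $0.1\lambda+\lambda^2\xi^2s/8\le0.2\lambda$.
\end{proof}

\subsection{Repairing the Advice}

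Fix advice $w$ and a block $x\in[n]^s$. Let $Y_1,\dots,Y_s$ be i.i.d.\ from $w$, and define
\[
M_i(x_1,\dots,x_i):=\E\exp\big(\lambda T_\bot(w,(x_1,\dots,x_i,Y_{i+1},\dots,Y_s))\big),\qquad 0\le i\le s.
\]
Define functions on $[n]$ by
\begin{equation}\label{eq:h}
h_i(y):=\sqrt{\frac{M_i(x_1,\dots,x_{i-1},y)}{M_{i-1}(x_1,\dots,x_{i-1})}}-1,\qquad H:=\sum_{i=1}^sh_i .
\end{equation}
The function $h_i$ depends only on $w$ and $x_1,\dots,x_{i-1}$.

\begin{lemma}\label{lem:h}
For all $w$ and $x$, the following hold.
\begin{enumerate}
\item $\|h_i\|_\infty\le\lambda\xi$.
\item $\ip w{h_i}\le0$ and $\ip w{e^{h_i/2}}\le1$.
\item $\sum_i\ln(1+h_i(x_i))\ge\frac\lambda2\big(T_\bot(w,x)-0.2\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The denominator in~\eqref{eq:h} is the $w$-average of the numerator over $y$. By the Lipschitz property, the ratio lies in $[e^{-\lambda\xi},e^{\lambda\xi}]$. As $\lambda\xi\le1$, this gives the first claim.

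The ratio has mean $1$ under $w$, so $\ip w{2h_i+h_i^2}=0$. The second claim follows, since $e^{h/2}\le1+h/2+h^2/4$ for $|h|\le1$.

The sum in the third claim telescopes to $\frac12(\lambda T_\bot(w,x)-\ln M_0)$. On samples from $w$ the advice $w$ is exact, so $\cA$ aborts with probability at most $0.1$. Lemma~\ref{lem:mgf} then gives $\ln M_0\le0.2\lambda$.
\end{proof}

Given blocks $x^1,\dots,x^K$, let $H_t$ be the vector~\eqref{eq:h} for the advice $w_t$ and the block $x^t$. We generate $w_1,\dots,w_K$ by one of two rules.
\begin{description}
\item[Rule I, used if $\Gamma=\alpha s$:] Set $w_1=(1-\alpha)\hat p+\alpha U_{[n]}$ and $w_{t+1}(y)\propto w_t(y)e^{H_t(y)/(2s)}$.
\item[Rule II, used otherwise:] Apply Lemma~\ref{lem:olo} with $\eta=1/(100\lambda\xi^2s^2)$.
\end{description}
In both cases $w_t$ is determined by $\hat p$ and the first $t-1$ blocks.

\begin{lemma}\label{lem:regret}
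If $\dtv(p,\hat p)\le\alpha$, then for every sequence of blocks,
\[
\sum_{t=1}^K\ip p{H_t}\le\lambda\,(1500\,\Gamma\ln n+K/100).
\]
\end{lemma}
\begin{proof}
For Rule II this follows from Lemma~\ref{lem:olo}, because $\ip{w_t}{H_t}\le0$ and $\|H_t\|_\infty\le\lambda\xi s$.

For Rule I, convexity and Lemma~\ref{lem:h} bound the normalizing constant: $\ip w{e^{H/(2s)}}\le\frac1s\sum_i\ip w{e^{h_i/2}}\le1$. Hence $\KL(p\|w_t)-\KL(p\|w_{t+1})\ge\ip p{H_t}/(2s)$, and the sum in the statement is at most $2s\,\KL(p\|w_1)$. Write $p=u+\alpha r$, where $0\le u\le\hat p$ has total mass $1-\alpha$ and $r$ is a distribution. By the log-sum inequality,
\[
\KL(p\|w_1)\le(1-\alpha)\ln\frac1{1-\alpha}+\alpha\,\KL(r\|U_{[n]})\le\alpha(1+\ln n).
\]
The sum is thus at most $4\alpha s\ln n=4\Gamma\ln n$.
\end{proof}

\subsection{The Algorithm}

\begin{framed}
\noindent\textbf{Algorithm 1:} \textsc{Private-Advice-Repair}

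\noindent\textbf{Input:} advice $\hat p$, accuracy $\alpha$, and a dataset $X$ of $N=Ks$ samples.
\begin{enumerate}
\item Define $\phi$ on every $x\in[n]^N$ as follows. Split $x$ into blocks $x^1,\dots,x^K$ and compute $w_1,\dots,w_K$. Let $\phi(x)$ be the output $o$ that maximizes $Z_o(x):=\sum_tT_o(w_t,x^t)$, breaking ties in a fixed order.
\item Run the mechanism of Lemma~\ref{lem:ism} for $\phi$ on $X$, and return its answer.
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:upper}
Let $\cP$ be any property over $[n]$, and let $\eps>0$, $\xi\in(0,1]$, and $\alpha\in[0,1]$. If $\SC_\xi(0)\le s$, then
\[
\SC_\xi(\alpha)=O\Big(s+\big(\min\{\alpha s^2,\alpha^2\xi^2s^3\}+\min\{s/\xi,\xi s^2\}\big)\log(ns)\Big).
\]
If $\alpha\le1/(20\xi s)$, then $\SC_\xi(\alpha)=O(s)$. The implied constants are absolute.
\end{theorem}
\begin{proof}
First let $\alpha\le1/(20\xi s)$. If $\dtv(p,\hat p)\le\alpha$, then $p^{\otimes s}$ and $\hat p^{\otimes s}$ can be coupled at expected Hamming distance at most $\alpha s$. By~\eqref{eq:lip}, $\cA$ aborts with probability at most $0.15$, and Remark~\ref{rem:amp} applies.

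For larger $\alpha$ we run Algorithm~1. Put $u:=L\ln(nN)+\ln100$, and choose $K$ so that
\begin{equation}\label{eq:K}
K\ge10\,(3000\,\Gamma\ln n+52+2u/\lambda).
\end{equation}

\paragraph{Privacy:}
The function $\phi$ depends only on public inputs, so Lemma~\ref{lem:ism} applies.

\paragraph{Correctness:}
Let $X\sim p^{\otimes N}$, and let $o$ be a forbidden output. A \emph{pattern} is a list of $L$ pairs in $[N]\times[n]$, each of which instructs us to overwrite a position with a value. Fix a pattern, and let $\tilde X$ be the result of applying it to $X$. At most $L$ entries of $\tilde X$ are constants, and the others are i.i.d.\ from $p$. We claim that
\begin{equation}\label{eq:tail}
\Pr[Z_o(\tilde X)\ge K/3]\le e^{-u}.
\end{equation}
In the two cases below, $w_t$, $h_{t,i}$, and $H_t$ are computed from $\tilde X$.

\begin{description}
\item[Case 1: $o\ne\bot$.] On samples from $p$, the tester $\cA$ returns $o$ with probability at most $0.1$ for \emph{every} advice. Suppose that block $t$ has $L_t$ overwritten entries. By Lemma~\ref{lem:mgf} and the Lipschitz property, the expectation of $e^{\lambda T_o(w_t,\tilde X^t)}$ given the earlier blocks is at most $e^{0.2\lambda+\lambda\xi L_t}$. Hence $\E\,e^{\lambda Z_o(\tilde X)}\le e^{\lambda(0.2K+13)}$. By Markov's inequality and~\eqref{eq:K}, except with probability $e^{-u}$,
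\[
Z_o(\tilde X)\le0.2K+13+u/\lambda<K/3 .
\]

\item[Case 2: $o=\bot$.] Here $\dtv(p,\hat p)\le\alpha$. Consider the product
\[
\Pi:=\prod_{t=1}^K\prod_{i=1}^s\big(1+h_{t,i}(\tilde X^t_i)\big)\,e^{-\ip p{h_{t,i}}}.
\]
The function $h_{t,i}$ is determined by the entries before position $(t,i)$. If that position is not overwritten, its factor has conditional mean $(1+a)e^{-a}\le1$, where $a=\ip p{h_{t,i}}$. If it is overwritten, its factor is at most $e^{2\lambda\xi}$. So $\E\,\Pi\le e^{26\lambda}$, and $\ln\Pi\le26\lambda+u$ except with probability $e^{-u}$. On this event, Lemmas~\ref{lem:h} and~\ref{lem:regret} give
\[
\frac\lambda2\big(Z_\bot(\tilde X)-0.2K\big)\le\lambda(1500\,\Gamma\ln n+K/100)+26\lambda+u .
\]
By~\eqref{eq:K}, this implies $Z_\bot(\tilde X)\le0.32K<K/3$.
\end{description}

This proves~\eqref{eq:tail}. The three scores $Z_o$ add up to $K$, so $\phi(\tilde X)=o$ requires $Z_o(\tilde X)\ge K/3$. There are $(nN)^L$ patterns, and every dataset within distance $L$ of $X$ arises from one of them. By a union bound, with probability at least $0.99$ no such dataset is mapped to $o$. By Lemma~\ref{lem:ism}, the algorithm returns $o$ with probability at most $0.02$.

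\paragraph{Sample complexity:}
We have $L/\lambda=O(\min\{1/\xi,\xi s\})$. Take
\[
K=\big\lceil C\big(1+(\Gamma+\min\{1/\xi,\xi s\})\ln(ns)\big)\big\rceil .
\]
Then $\ln(nN)=O(\ln C+\ln(ns))$, so~\eqref{eq:K} holds for a large absolute constant $C$. The sample size $N=Ks$ is as claimed.
\end{proof}

The proof uses nothing about the sets $\cP$ and $\Far$. It therefore applies to every promise problem, including tolerant testing and testing in other distances.

\section{Lower Bound for Private Augmented Testing}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds. Let $\alpha,\xi\in(0,1]$, and let $s,n$ be integers with $\alpha\xi s\ge C$ and $n\ge(\alpha s)^C$. There is a property over $[n]$ such that, for $\eps=3\alpha/4$,
\[
\SC_\xi(0)\le s\qquad\text{and}\qquad\SC_\infty(\alpha)=\Omega\big(\min\{\alpha s^2\log n,\ \alpha^2\xi^2s^3\}\big).
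\]
\end{theorem}

We first describe a way to build private testers for exact advice. We use it again in Section~\ref{sec:cliff}.

\subsection{Private Testers for Exact Advice}

\begin{definition}[Separation]
At sample size $s$, a distribution $w$ is \emph{separated} from a set $\cQ$ of distributions if there is a set $\cG\subseteq[n]^s$ with two properties. First, $w^{\otimes s}(\cG)\ge0.99$. Second, for each $q\in\cQ$, a dataset drawn from $q^{\otimes s}$ is at Hamming distance more than $2L$ from $\cG$ with probability at least $0.99$. We say that $w$ \emph{excludes} a set if that set is covered by at most five sets from which $w$ is separated.
\end{definition}

\begin{lemma}\label{lem:exclude}
If every distribution $w$ excludes $\cP$ or excludes $\Far$, then $\SC_\xi(0)\le s$.
\end{lemma}
\begin{proof}
Suppose that the advice $w$ excludes $\cP$, and let $\cG$ be the intersection of the at most five witnessing sets. Let $\phi(x)=\reject$ if $\Ham(x,\cG)\le L$, and $\phi(x)=\bot$ otherwise. Apply Lemma~\ref{lem:ism}. The resulting tester never accepts. It aborts with probability at most $0.06$ when $p=w$, and rejects with probability at most $0.02$ when $p\in\cP$. If $w$ excludes $\Far$, use $\accept$ in place of $\reject$.
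\end{proof}

\begin{lemma}\label{lem:linear}
There is an absolute constant $C'$ such that $w$ is separated from $\cQ$ in each of the following situations.
\begin{enumerate}
\item[(i)] For some set $S$ and some $\mu>0$ with $s\ge C'L/\mu$, either $w(S)\le\mu$ and $q(S)\ge1.04\mu$ for all $q\in\cQ$, or $w(S)\ge1.04\mu$ and $q(S)\le\mu$ for all $q\in\cQ$.
\item[(ii)] There are $0<g\le\mu$ and a finite family $\cF$ of functions $f\colon[n]\to[-1,1]$ with $\ip w{f^2}\le\mu$, such that each $q\in\cQ$ has an $f\in\cF$ with $\ip q{f^2}\le\mu$ and $\ip{q-w}f\ge g$. Moreover, $s\ge C'(\mu\ln(2|\cF|)/g^2+L/g)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (ii), let $\cG$ contain the datasets on which every $f\in\cF$ has average at most $\ip wf+g/3$. Bernstein's inequality and a union bound give $w^{\otimes s}(\cG)\ge0.99$. Under $q$, the corresponding $f$ has average at least $\ip wf+2g/3$ with probability at least $0.99$. Changing $2L$ samples moves an average by at most $4L/s<g/3$.

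For (i), a Chernoff bound shows that, with probability at least $0.99$, the number of samples in $S$ is at most $1.01\mu s$ if $S$ has mass at most $\mu$, and at least $1.03\mu s$ if $S$ has mass at least $1.04\mu$. These thresholds differ by more than $2L$.
\end{proof}

\subsection{Construction of Hard Distributions}

\begin{lemma}\label{lem:matrix}
There is an absolute constant $C_0\ge1$ such that the following holds for every $\rho\in(0,1)$ and all $k\ge k_0(\rho)$. Let $k^8\le v\le e^k$, and put $\ell=\ln v$ and $\beta=\frac18\sqrt{\ell/k}$. There are a matrix $A\in\{\pm1\}^{v\times v}$ and a family $\Theta$ of at least $v^{\rho k/8}$ pairs $(S,S')$ of $k$-subsets of $[v]$ such that:
\begin{enumerate}
\item[(a)] $|u^\top Au'|\le C_0\sqrt\ell\,(\|u\|_1\|u'\|_2+\|u\|_2\|u'\|_1)$ for all $u,u'\in\mathbb R^v$;
\item[(b)] $\mathbf 1_S^\top A\mathbf 1_{S'}\ge\beta k^2$ for all $(S,S')\in\Theta$;
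\item[(c)] distinct $(S_1,S_1'),(S_2,S_2')\in\Theta$ have $|S_1\cap S_2|<\rho k$ and $|S_1'\cap S_2'|<\rho k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $A$ uniformly at random. A fixed $a\times b$ submatrix has operator norm $O(\sqrt a+\sqrt b+t)$ except with probability $2e^{-t^2}$~\cite[Theorem~4.4.5]{Ver18}. Take $t^2=3(a+b)\ell$. By a union bound, with probability at least $0.9$, every $a\times b$ submatrix has norm $O((\sqrt a+\sqrt b)\sqrt\ell)$, for all $a$ and $b$.

This event implies (a). Given $u\ne0$, put $a=\lceil\|u\|_1^2/\|u\|_2^2\rceil$. Sort the coordinates of $u$ by magnitude and cut them into groups of size $a$. The $\ell_2$ norm of each group after the first is at most $a^{-1/2}$ times the $\ell_1$ norm of the previous group. So the $\ell_2$ norms of the groups add up to at most $\|u\|_2+\|u\|_1/\sqrt a\le2\|u\|_2$. Do the same for $u'$, with group size $b$. Summing over pairs of groups gives $|u^\top Au'|=O((\sqrt a+\sqrt b)\sqrt\ell\,\|u\|_2\|u'\|_2)$, which is (a).

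Call a row $x$ \emph{good} for a $k$-set $S'$ if $\sum_{y\in S'}A_{xy}\ge\beta k$. Let $j=\lceil(1+\beta)k/2\rceil\le(1+2\beta)k/2$. By the standard entropy bound on binomial coefficients, a row is good with probability at least
\[
2^{-k}\binom kj\ge\frac{e^{-4\beta^2k}}{k+1}=\frac{v^{-1/16}}{k+1}\ge v^{-1/4}.
\]
Call $S'$ \emph{rich} if it has at least $\sqrt v$ good rows. The rows are independent, so each $S'$ is rich with probability at least $0.9$. By Markov's inequality, with probability at least $0.8$, at least half of all $k$-sets are rich. Fix a matrix for which this and (a) both hold.

Let $\Theta$ be a maximal family satisfying (b) and (c), and suppose that $|\Theta|<v^{\rho k/8}$. A random $k$-subset of a ground set of size at least $\sqrt v$ meets a given $k$-set in at least $\rho k$ points with probability at most $2^k(k/\sqrt v)^{\rho k}\le2^kv^{-3\rho k/8}$. A union bound over $\Theta$ gives $2^kv^{-\rho k/4}<1/2$. So some rich $S'$ meets every second component of $\Theta$ in fewer than $\rho k$ points. Likewise, some set $S$ of $k$ good rows for $S'$ meets every first component in fewer than $\rho k$ points. Adding $(S,S')$ contradicts maximality.
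\end{proof}

\paragraph{Choice of parameters:}
Fix the constants $\zeta=(10^4C_0)^{-2}$, $M=\lceil5/\zeta^2\rceil$, and $\rho=\zeta/(2M)$. Let $c>0$ be a small constant, and then let $C$ be a large one. Set
\[
\sigma=\alpha s,\qquad v=\big\lfloor\min\{(n-1)/3,\ e^\sigma\}\big\rfloor,\qquad\ell=\ln v,\qquad k=\big\lfloor c\min\{\sigma^2\ell,\ \xi^2\sigma^3\}\big\rfloor .
\]
Since $\xi\sigma\ge C$ and $n\ge\sigma^C$, we have $\ell\le\sigma\le k\le\sigma^3$ and $v\ge k^8$. So Lemma~\ref{lem:matrix} applies. Since $\xi\le1$, we also have
\begin{equation}\label{eq:k}
k=\Omega\big(\min\{\sigma^2\ln n,\ \xi^2\sigma^3\}\big).
\end{equation}

\paragraph{Choice of distributions:}
Inside $[n]$, take a symbol $*$ and three disjoint copies $V_1,V_2,V_3$ of $[v]$. We index the rows of $A$ by $V_1$ and its columns by $V_2$. For $\theta=(S,S')\in\Theta$, let $S^1_\theta\subseteq V_1$ and $S^3_\theta\subseteq V_3$ be copies of $S$, and let $S^2_\theta\subseteq V_2$ be a copy of $S'$. For a distribution $q$ on $S^3_\theta$, define
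\[
p_{\theta,q}:=(1-\alpha)\delta_*+\tfrac\alpha{10}U_{S^1_\theta}+\tfrac\alpha{10}U_{S^2_\theta}+\tfrac{4\alpha}5\,q .
\]
Write $p_\theta$ for this distribution when $q$ is uniform, and let $r_\theta$ be $p_\theta$ conditioned on avoiding $*$.

Let $m=\lfloor\rho k/20\rfloor$. The vectors $r_\theta^{\otimes m}$ lie in a space of dimension $(3v)^m<|\Theta|$, so they satisfy a nontrivial linear relation. Its coefficients add up to zero, because each vector has total mass $1$. Splitting the relation by sign gives a set $\Theta_0\subseteq\Theta$, a prior $\pi_0$ on $\Theta_0$, and a prior $\pi_1$ on $\Theta\setminus\Theta_0$ with
\begin{equation}\label{eq:radon}
\E_{\theta\sim\pi_0}\,r_\theta^{\otimes m}=\E_{\theta\sim\pi_1}\,r_\theta^{\otimes m}.
\end{equation}
The hard property is
\[
\cP:=\{p_{\theta,q}:\ \theta\in\Theta_0,\ q\text{ a distribution on }S^3_\theta\}.
\]

\paragraph{A robust pair statistic:}
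Given $D\subseteq V_1\cup V_2$, let $B(x,y)=A_{xy}$ if $x\in V_1\setminus D$ and $y\in V_2\setminus D$, and let $B(x,y)=0$ otherwise. Call $p$ \emph{flat} if $p(V_1\cup V_2)\le2\alpha$ and $p(x)\le\alpha/k$ for all $x\in(V_1\cup V_2)\setminus D$. Put $s'=\lfloor s/2\rfloor$.

\begin{lemma}\label{lem:pair}
Let $x_1,\dots,x_{s'},y_1,\dots,y_{s'}$ be i.i.d.\ from a flat $p$. With probability at least $0.99$, for all $I,J\subseteq[s']$ of size at most $2L$,
\[
\Big|\sum_{i\notin I,\,j\notin J}B(x_i,y_j)-s'^2\,p^\top Bp\Big|\le\frac{\beta\sigma^2}{4000}.
\]
\end{lemma}
\begin{proof}
The implied constants in this proof do not depend on $c$ or $C$. Let $b(x)=\sum_yB(x,y)p(y)$ and $\nu^2=\ip p{b^2}$. Then $\nu^2=u^\top Au'$, where $u(x)=p(x)b(x)$ and $u'$ is the restriction of $p$ to $V_2\setminus D$. By flatness and Cauchy--Schwarz,
\[
\|u\|_1\le\nu\sqrt{2\alpha},\quad\|u\|_2\le\nu\sqrt{\alpha/k},\quad\|u'\|_1\le2\alpha,\quad\|u'\|_2\le\alpha\sqrt{2/k}.
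\]
Lemma~\ref{lem:matrix}(a) now gives $\nu=O(\alpha^{3/2}\beta)$. The same holds with rows and columns exchanged.

The sum in the statement equals the sum over all pairs, minus the rows in $I$, minus the columns in $J$, plus the block $I\times J$. We bound these four terms. Each bound holds with probability at least $0.998$, for all $I$ and $J$ at once.

\emph{All pairs.} This sum has mean $s'^2p^\top Bp$ and variance $O(s'^2\alpha^2+s'^3\alpha^3\beta^2)$. By Chebyshev's inequality, it deviates from its mean by $O(\sigma+\beta\sigma^{3/2})$.

\emph{Rows and columns.} For fixed $x\in V_1$, the sum $\sum_jB(x,y_j)$ has mean $s'b(x)$ and variance at most $\sigma$. Since $\ell\le\sigma$, Bernstein's inequality and a union bound show that it is within $O(\sqrt{\sigma\ell})$ of its mean for all $x$. By Markov's inequality, $\sum_ib(x_i)^2=O(s'\nu^2)$. By Cauchy--Schwarz, the rows in $I$ therefore contribute
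\[
O\big(L\sqrt{\sigma\ell}+s'\sqrt{Ls'}\,\nu\big)=O\big(L\sqrt{\sigma\ell}+\beta\sigma^{3/2}\sqrt L\big).
\]
The columns in $J$ obey the same bound.

\emph{The block.} Consider the vector that counts the occurrences of each element of $V_1\setminus D$ among the $x_i$. Its expected squared $\ell_2$ norm is at most $2\alpha s'+2\alpha^2s'^2/k\le2\sigma$. So the count vector of the samples in $I$ has $\ell_2$ norm $O(\sqrt\sigma)$ and $\ell_1$ norm at most $2L$. The same holds for $J$. By Lemma~\ref{lem:matrix}(a), the block contributes $O(L\sqrt{\sigma\ell})$.

The total error, divided by $\beta\sigma^2$, is
\[
O\Big(\sqrt{k/(\sigma^2\ell)}+L\sqrt{k/\sigma^3}+\sqrt{L/\sigma}\Big)=O\big(\sqrt c+1/\sqrt C\big).
\]
This is below $1/4000$ when $c$ is small and $C$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
\textbf{Hardness with $\alpha$-accurate advice.}
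Take $\hat p=\delta_*$, which is at distance $\alpha$ from every $p_\theta$. Let $\theta\notin\Theta_0$. By Lemma~\ref{lem:matrix}(c), $p_\theta$ puts mass at least $(1-\rho)\alpha>\eps$ outside the support of any given member of $\cP$, so $p_\theta\in\Far$. An $\alpha$-augmented tester must therefore accept with probability at least $0.8$ when $\theta\sim\pi_0$, and at most $0.1$ when $\theta\sim\pi_1$.

Suppose that the tester takes $N$ samples. The set of positions not holding $*$ is independent of $\theta$. If it has size at most $m$, then by~\eqref{eq:radon} the data have the same conditional law under both priors. It has size greater than $m$ with probability at most $\alpha N/m$. Hence $N\ge0.7m/\alpha$, and~\eqref{eq:k} gives the lower bound.

\medskip\noindent\textbf{A private tester for exact advice.}
We verify the hypothesis of Lemma~\ref{lem:exclude} for an arbitrary $w$. Let $V=[n]\setminus\{*\}$. The uses of Lemma~\ref{lem:linear} below are valid because $\alpha s\ge CL/13$.

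\begin{description}
\item[Case 1: $w(V)\ge1.05\alpha$.] Every member of $\cP$ gives $V$ mass $\alpha$. By Lemma~\ref{lem:linear}(i), $w$ excludes $\cP$.

\item[Case 2: $w(V)<1.05\alpha$, and $w(S^3_\theta)\ge0.6\alpha$ for some $\theta\in\Theta_0$.] Suppose that $p(V)\le1.1\alpha$ and $p(S^3_\theta)\ge0.5\alpha$, and let $q$ be $p$ conditioned on $S^3_\theta$. Then $\sum_x\min\{p(x),p_{\theta,q}(x)\}\ge1-0.6\alpha$, so $p\notin\Far$. Thus $\Far$ is covered by $\{p:p(V)>1.1\alpha\}$ and $\{p:p(S^3_\theta)<0.5\alpha\}$. By Lemma~\ref{lem:linear}(i), $w$ excludes $\Far$.

\item[Case 3: neither of the above holds.] We show that $w$ excludes $\cP$. Let
\[
D=\{x\in V_1\cup V_2:w(x)>\zeta\alpha/k\},\qquad\Lambda=\{\theta\in\Theta_0:|(S^1_\theta\cup S^2_\theta)\cap D|\ge\zeta k\}.
\]
We have $|D|\le2k/\zeta$. By Lemma~\ref{lem:matrix}(c), any $M$ members of $\Lambda$ would cover at least $M\zeta k-M^2\rho k=M\zeta k/2>2k/\zeta$ points of $D$. Hence $|\Lambda|<M$. Apply Lemma~\ref{lem:linear}(ii) to the indicators of the sets $S^3_\theta$ for $\theta\in\Lambda$, with $\mu=\alpha$ and $g=0.2\alpha$. This separates $w$ from $\{p_{\theta,q}:\theta\in\Lambda\}$.

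Now let $p=p_{\theta,q}$ with $\theta\in\Theta_0\setminus\Lambda$. Both $w$ and $p$ are flat with respect to $D$. The restrictions of $w$ to $V_1\setminus D$ and $V_2\setminus D$ have $\ell_1$ norm at most $2\alpha$ and $\ell_2$ norm at most $\alpha\sqrt{2\zeta/k}$. By Lemma~\ref{lem:matrix}(a),
\[
w^\top Bw\le48C_0\sqrt\zeta\,\alpha^2\beta .
\]
By the same inequality, deleting at most $\zeta k$ rows and then at most $\zeta k$ columns from a $k\times k$ submatrix changes its sum by at most $32C_0\sqrt\zeta\,\beta k^2$. Together with Lemma~\ref{lem:matrix}(b), this gives
\[
p^\top Bp\ge\frac{\alpha^2\beta}{100}\big(1-32C_0\sqrt\zeta\big).
\]
By the choice of $\zeta$, and since $s'\ge s/3$, we get $s'^2(p^\top Bp-w^\top Bw)\ge\beta\sigma^2/1800$.

Let $\cG$ be the event of Lemma~\ref{lem:pair} for $w$. Suppose that a dataset satisfying the event for $p$ were within distance $2L$ of a dataset in $\cG$. Let $I$ and $J$ be the positions where the two differ. The two sums in Lemma~\ref{lem:pair} are then equal, so their centers differ by at most $\beta\sigma^2/2000$. This is a contradiction. Thus $w$ is also separated from the rest of $\cP$.\qedhere
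\end{description}
\end{proof}

\section{Lower Bound When $\alpha$ Is Close to $1/(\xi s)$}\label{sec:cliff}

\begin{theorem}\label{thm:cliff}
There is a constant $c>0$ such that, for every sufficiently large $d$, some property over $[4d+1]$ satisfies the following with $\xi=1/d$ and $\eps=1/(40d)$:
\[
\SC_\xi(c/d)=\Theta(d^2),\qquad\SC_\xi(1/d)=\Omega(d^{7/3}),\qquad\SC_\infty(\alpha)=\Theta(d^2)\ \text{ for all }\alpha\in[0,1].
\]
\end{theorem}

For $s=\Theta(d^2)$ and $\alpha=1/d$, the first minimum in~\eqref{eq:main} is $O(d^2)$. So the second minimum cannot be omitted from Theorem~\ref{thm:upper}.

\subsection{Construction of Hard Distributions}

Put $\gamma=1/d$. The domain consists of a symbol $\diamond$ and two copies of $[d]\times\{\pm1\}$, whose elements we call \emph{tags} and \emph{coins}. For $z\in\{\pm1\}^d$, the distributions $p_z$ and $r_z$ both give mass $\gamma/d$ to each tag $(j,z_j)$. Their remaining mass is on the coins:
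\[
p_z(j,y)=(1-\gamma)\frac{1+\gamma yz_j}{2d},\qquad r_z(j,y)=\frac{1-\gamma}{2d}.
\]
For any distribution $p$, let $b_j(p)$ be the mass of the coin $(j,+1)$ minus the mass of the coin $(j,-1)$. Define
\[
\cE:=\{q:\ q(\diamond)\ge\eps\text{ and }\dtv(q,r_z)\ge1.1\eps\text{ for all }z\},\qquad\cP:=\cE\cup\{p_z:z\in\{\pm1\}^d\}.
\]
The only role of $\cE$ is to make $\Far$ small.

\begin{lemma}\label{lem:far}
Every $r_z$ is in $\Far$. Every $p\in\Far$ has $p(\diamond)\le\eps/5$ and $\|b(p)\|_1\le\gamma/8$.
\end{lemma}
\begin{proof}
The first claim follows from the definition of $\cE$ and from $\dtv(r_z,p_{z'})\ge(1-\gamma)\gamma/2>\eps$.

For the second, $q=(1-\eps)p+\eps\delta_\diamond$ is within distance $\eps$ of $p$, so $q\notin\cE$. Hence $\dtv(q,r_z)<1.1\eps$ for some $z$. This gives $q(\diamond)<1.1\eps$, and so $p(\diamond)\le\eps/5$. It also gives $\|b(p)\|_1\le2\dtv(p,r_z)\le4.2\eps\le\gamma/8$.
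\end{proof}

\subsection{Proof of Theorem~\ref{thm:cliff}}

\begin{proof}
\textbf{A private tester for good advice.}
Let $s$ be a large constant multiple of $d^2$, and recall that $L=12d$. We verify the hypothesis of Lemma~\ref{lem:exclude} for an arbitrary $w$.

\begin{description}
\item[Case 1: $w(\diamond)\ge\eps/2$.] By Lemmas~\ref{lem:far} and~\ref{lem:linear}(i), $w$ excludes $\Far$.

\item[Case 2: $\|b(w)\|_1\ge\gamma/4$.] Let $f(j,y)=-y\,\mathrm{sign}(b_j(w))$ on coins, and $f=0$ elsewhere. By Lemma~\ref{lem:far} and Lemma~\ref{lem:linear}(ii) with $\mu=1$ and $g=\gamma/8$, $w$ excludes $\Far$.

\item[Case 3: neither of the above holds.] We show that $w$ excludes $\cP$. The mass of $\diamond$ separates $w$ from $\cE$. If $w$ gives the tags total mass at least $2\gamma$, then this mass separates $w$ from all the $p_z$, and we are done.

Otherwise, let $W$ be the set of $z$ such that $p_z$ and $w$ are within $\ell_1$ distance $\gamma/10$ on the tags. Apply Lemma~\ref{lem:linear}(ii) to the $4^d$ functions that are $\pm1$ on tags and $0$ elsewhere, with $\mu=2\gamma$ and $g=\gamma/10$. This separates $w$ from $\{p_z:z\notin W\}$.

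If $W$ is nonempty, fix $z^*\in W$. Every $z\in W$ differs from $z^*$ in at most $d/10$ coordinates. So $\sum_jz^*_jb_j(p_z)\ge0.8(1-\gamma)\gamma\ge\gamma/2$, while $\sum_jz^*_jb_j(w)<\gamma/4$. The function $f(j,y)=yz^*_j$ on coins therefore separates $w$ from $\{p_z:z\in W\}$.
\end{description}
Thus $\SC_\xi(0)\le s$. By the second part of Theorem~\ref{thm:upper}, $\SC_\xi(c/d)=O(d^2)$ for a small constant $c$.

\medskip\noindent\textbf{The non-private complexity.}
With advice $r_z$, a tester must distinguish $r_z$ from $p_z$. Since $\KL(p_z\|r_z)\le\gamma^2$, we get $\SC_\infty(0)=\Omega(d^2)$.

Conversely, the following tester uses no advice. Draw $s$ samples, and accept if at least $\eps s/2$ of them are $\diamond$. Otherwise, let $z^*_j$ be the sign of the first tag seen with index $j$, or $+1$ if there is none. Estimate $\sum_jz^*_jb_j(p)$ to within $\gamma/10$ from $s$ fresh samples. Accept if the estimate exceeds $\gamma/4$, and reject otherwise. Members of $\cE$ are accepted in the first step. Under $p_z$, the vector $z^*$ agrees with $z$ on $90\%$ of the coordinates, so the tester accepts. Members of $\Far$ are rejected, by Lemma~\ref{lem:far}. Each of these statements holds with probability at least $0.9$, so $\SC_\infty(1)=O(d^2)$.

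\medskip\noindent\textbf{The private lower bound.}
Let $\hat p$ be uniform on the coins, so that $\dtv(r_z,\hat p)=1/d$. Consider a $\xi$-private $(1/d)$-augmented tester with $N\le d^{7/3}/4$ samples. Let $P$ and $Q$ be the laws of $N$ samples from $p_z$ and from $r_z$ respectively, for a uniformly random $z$. The tester rejects with probability at most $0.1$ under $P$, and at least $0.8$ under $Q$. Let $P'$ be the same as $P$, except that the signs of the tags come from an independent uniform vector $z'$.

The types (tag or coin) and the indices of the samples have the same law under $P$, $P'$, and $Q$, and are independent of $z$. Condition on them, and let $t_j$ and $m_j$ be the numbers of tags and coins with index $j$. Different indices are now independent.

We first compare $P'$ with $Q$. They differ only in the signs of the coins. Under $P'$, the $m_j$ signs with index $j$ follow an equal mixture of two product distributions, with biases $\pm\gamma$. Under $Q$ they are uniform. The $\chi^2$ divergence of the mixture from the uniform distribution satisfies
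\[
1+\chi^2=\tfrac12\big((1+\gamma^2)^{m_j}+(1-\gamma^2)^{m_j}\big)\le e^{\gamma^4m_j^2/2}.
\]
Since $\KL\le\ln(1+\chi^2)$, we get
\[
\KL(P'\|Q)\le\frac{\gamma^4}2\sum_j\E\,m_j^2\le\gamma^4(N+N^2/d)=O(d^{-1/3}).
\]
By Pinsker's inequality, $\dtv(P',Q)\le0.1$ for large $d$.

Next we couple $P$ with $P'$, using the same coins in both. Given the coins, couple $z_j$ optimally with a uniform sign $z'_j$, independently for each $j$. Then $z'$ is independent of the coins, as required. The probability that $z'_j\ne z_j$ is half the total variation distance between the two biased product distributions. By Pinsker's inequality this is at most $\gamma\sqrt{m_j}$. A disagreement changes $t_j$ samples. Conditioning on a given sample being a tag with index $j$ shows that $\E[t_j\sqrt{m_j}]\le(\gamma N/d)\sqrt{N/d}$. The expected Hamming distance is therefore at most $\gamma^2N\sqrt{N/d}$. By~\eqref{eq:lip}, the rejection probabilities under $P$ and $P'$ differ by at most $N^{3/2}d^{-7/2}\le1/8$.

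So the rejection probabilities under $P$ and $Q$ differ by at most $0.225$, a contradiction.
\end{proof}

\section{Upper Bound for Locally Private Augmented Inference}\label{sec:local}

In a sequentially interactive \emph{$\xi$-locally private} protocol, the transcript starts with public randomness $Z_0$. User $i$ holds one sample $X_i$ and sends one message $Z_i\sim R_i(\cdot\mid X_i)$. The channel $R_i$ may depend on $Z_0,\dots,Z_{i-1}$, and it satisfies $R_i(\cdot\mid x)\le e^\xi R_i(\cdot\mid x')$ for all $x,x'$. The output is a function of the transcript.

Here we allow any \emph{task}, meaning any assignment of a set of correct answers to each $p$. This covers testing, estimation, and learning. A protocol with advice is \emph{sound} if, for every $p$ and every advice, it returns an incorrect answer other than $\bot$ with probability at most $0.1$.

\begin{theorem}\label{thm:local}
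Suppose that a task has a sound $\xi$-locally private protocol with $s$ users that aborts with probability at most $0.1$ when $\hat p=p$. Then, for every $\alpha\in(0,1]$, it has a sound $\xi$-locally private protocol with $O(s+\alpha^2\xi^2s^2\log n)$ users that aborts with probability at most $0.2$ when $\dtv(p,\hat p)\le\alpha$.
\end{theorem}
\begin{proof}
Consider one run with advice $w$, and let $T$ be the indicator that it aborts. Let $M_i(Z_0,\dots,Z_i)$ be the expectation of $e^T$ when the remaining users draw their samples from $w$. Let $R_iw$ be the law of the $i$th message when $X_i\sim w$. Define
\[
g_i(z)=\sqrt{\frac{M_i(Z_0,\dots,Z_{i-1},z)}{M_{i-1}(Z_0,\dots,Z_{i-1})}}-1,\qquad\tau_i=\E_{R_iw}\,g_i^2,\qquad h_i(x)=\E_{R_i(\cdot\mid x)}\,g_i-\E_{R_iw}\,g_i .
\]
Put $H=\sum_ih_i$ and $\tau=\sum_i\tau_i$. Both are determined by $w$ and the transcript.

The new protocol performs $K=\lceil6000\,\alpha^2\xi^2s\ln n\rceil$ runs, each with fresh users. It chooses the advice $w_t$ from $H_1,\dots,H_{t-1}$ by Lemma~\ref{lem:olo}, with $\eta=1/(8\xi^2s)$. It returns the output of a uniformly random run.

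\paragraph{Privacy:}
Each user sends one message, through a $\xi$-private channel that is determined by the public transcript.

\paragraph{Correctness:}
Each run is sound given the earlier ones, so the new protocol is sound. It remains to bound the abort probability.

Consider one run, conditioned on its advice $w$. As in Lemma~\ref{lem:h}, $\E_{R_iw}\,g_i=-\tau_i/2$. Also $\ip w{h_i}=0$. So when the samples come from $p$, the conditional mean of $g_i(Z_i)$ is $\ip{p-w}{h_i}-\tau_i/2$. Moreover,
\[
\sum_ig_i(Z_i)\ge\sum_i\ln(1+g_i(Z_i))=\tfrac12(T-\ln M_0).
\]
The law of $Z_0$ does not depend on $p$, so Jensen's inequality gives $\E\ln M_0\le\ln(1+0.1(e-1))\le0.16$.

By local privacy, the density of $R_i(\cdot\mid x)$ with respect to $R_iw$ is within $2\xi$ of $1$. Hence $\|h_i\|_\infty\le2\xi\sqrt{\tau_i}$, and $\eta\|H\|_\infty^2\le4\eta\xi^2s\tau=\tau/2$. Combining these facts,
\[
\tfrac12(\E\,T-0.16)\le\E\big[\ip{p-w}H-\eta\|H\|_\infty^2\big].
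\]
Sum over the $K$ runs and apply Lemma~\ref{lem:olo}. If $\dtv(p,\hat p)\le\alpha$, the expected number of runs that abort is at most $0.16K+240\,\alpha^2\xi^2s\ln n\le0.2K$.
\end{proof}

For $\alpha=1$, this bound is optimal up to the logarithm. Consider the task of learning $p$ to a small constant distance. With exact advice it reduces to identity testing, for which $s=O(n/\xi^2)$ users suffice~\cite{ACFT19}. Without advice it requires $\Omega(n^2/\xi^2)=\Omega(\xi^2s^2)$ users, even with sequential interaction~\cite{ACLST22}.

\end{document}
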